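\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\Cx}{\mathsf{C}}
\newcommand{\Next}{\mathsf{Next}}

\title{Instance-Optimal and Dimension-Free Sample Complexity of the
Probabilistic Reach-Avoid Problem over Stable Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
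\maketitle

\begin{abstract}
This article determines how many samples are needed to compute a maximal
reach-avoid probability and to synthesize a controller that nearly attains it.
The models are nonlinear, incrementally stable switched systems with Gaussian
noise, and the safe and target sets are arbitrary Borel sets. Let $\Gamma$ be the
largest number of disjoint sets that the system can be steered into, each with
probability $3/4$. We prove that, for every individual system, the sample
complexity lies between $\Gamma/3$ and $\Gamma$ times a polynomial in the horizon
and the inverse accuracy. The polynomial does not depend on the state dimension,
and no function class or inherent Bellman error appears. Optimal feedback control
is thus only polynomially harder than locating the target. The algorithm behind
this bound also runs on independent transition samples from unknown dynamics. If
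the actions displace the state by at most $S$ noise units, its sample size is
dimension-free and grows as $S^D$, where $D$ is the logarithm of the number of
actions divided by the exponential rate of contraction. This exponent is exact.
Finally, without a stability margin, exponentially many samples can be necessary
even when a sampling distribution covers all policies with a polynomial constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

The question studied here draws on three fields. Formal Verification supplies the
specification: a trajectory must enter a target set within a given time, and must
not leave a safe set before it does. Stochastic Control characterizes the largest
probability of this event by dynamic programming \citep{APLS08,SL10}. Learning
Theory asks how many samples it takes to solve the resulting recursions over an
uncountable state space, with a prescribed accuracy and confidence.

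Partitioning the state space gives explicit error bounds \citep{AKLP10,SA13}, at a
cost that is exponential in the dimension $n$. To avoid this cost, \citet{HBA14}
adapt Fitted Value Iteration \citep{MS08} to the reach-avoid problem. Their bounds
do not display $n$, but two obstacles remain. The error contains the inherent
Bellman error of a function class, which more samples do not reduce. Moreover,
single-step errors are multiplied by powers of a scaling factor $B$ that depends on
the sampling distribution. In their case study, a stable linear system with
Gaussian noise, $B$ is about $3$, and the certified error grows exponentially with
the horizon $N_t$. They close by asking for better sampling distributions, for
guarantees on the synthesized policy, and for an extension to continuous inputs.

Later and related methods remove one of the two exponential dependencies at a time.
Sparse sampling \citep{KMN02} and its multilevel refinements \citep{BJKK25} are
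independent of $n$, but exponential in the horizon. For non-expansive dynamics an
exponential dependence on the smaller of the two is unavoidable \citep{Bel26a}.
Noise improves the exponent of the accuracy, with constants that depend on $n$
\citep{Bel26b}. Methods that share one layer of successor states among all
predecessors \citep{Rust97,BSZ25,LYI26} are polynomial in the horizon. However, they
need the transition laws to overlap with a common distribution, which leaves little
room for state variables that depend on their own past \citep{Bray22}. Already for
$x_{k+1}=\rho x_k+n_k$ the mutual information between consecutive states is linear
in $n$, so the overlap constants are exponential. For incrementally stable switched
systems, action words can serve as abstract states \citep{LGG13,ZAG15}, but in the
stochastic case the noise limits the precision of such abstractions. The constant
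of the best sampling distribution is known to govern learning when a suitable
function class is supplied \citep{XFBJK23}.

This article characterizes the sample complexity of each individual stable system.
Let $\Gamma$ be the largest number of disjoint sets that the system can be steered
into. A target can be hidden in any one of them, so every method needs of the order
of $\Gamma$ queries. We show that this is essentially the only obstruction. For
accuracy $\Delta$ and fixed confidence,
\[
\Gamma/3\;\le\;\text{sample complexity}\;\le\;\Gamma\cdot(N_t/\Delta)^{O(1)}
\qquad\text{(Theorem \ref{thm:instance})},
\]
with constants that depend on the stability parameters and the number of actions,
but not on $n$. For unknown dynamics we obtain a dimension-free bound with the exact
exponent in the signal-to-noise ratio (Theorem \ref{thm:unknown}). The guarantees
cover the synthesized policy, and they allow bounded discontinuous terms and
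continuous inputs. Theorem \ref{thm:hard} shows that the characterization fails
without a stability margin. A good sampling distribution is therefore not enough on
its own.

The algorithm alternates multilevel look-ahead with stored tables. This architecture
is used by \citet{Bel26a}, with tables on a grid. The look-ahead estimator is a
variant of that of \citet{BJKK25}, and the reuse of noise across states goes back at
least to \citet{NJ00}. The new step lies in the choice of the stored states. A
stored state does not approximate the current state, and is typically at a distance
of order $\sqrt n$ from it. It is only an independent draw from a nearby
\emph{law}. Concentration of measure shows that it is a valid substitute after a
number of steps that does not depend on $n$. The same inequality shows that laws
which are not nearby yield disjoint targets, and this makes the two bounds meet.
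All proofs are deferred to the Appendix.

\section{Probabilistic Reach-Avoid Problem over Stable Markov Processes}

Let $\X=\R^n$ with the Euclidean norm, and let $\A$ be a finite action set with
$|\A|\ge2$. We consider the kernel $T_x(\cdot\mid x,a)$ defined by
\begin{equation}\label{eq:model}
x_{k+1}=g(x_k,a_k)+u(x_k,a_k)+n_k,
\end{equation}
where the $n_k$ are independent standard Gaussian vectors. Any known nonsingular
covariance reduces to this case by a linear change of coordinates, so distances are
measured in noise units. For a word $\alpha=(a_0,\dots,a_{k-1})\in\A^k$ and inputs
$w=(w_0,\dots,w_{k-1})\in\X^k$, let $\Phi(x,\alpha,w)$ be the state reached from $x$
by the recursion $x_{j+1}=g(x_j,a_j)+w_j$. Concatenation of words is written
$\alpha\omega$.

\begin{definition}[Stable Markov process]\label{def:stable}
The process \eqref{eq:model} is \emph{stable}, with constants $c\ge1$,
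$\rho\in(0,1)$ and $\bar u\ge0$, if $u$ is Borel with $\|u\|\le\bar u$ and
\[
\|\Phi(x,\alpha,w)-\Phi(x',\alpha,w)\|\le c\rho^k\|x-x'\|
\quad\text{for all }k,\ \alpha\in\A^k,\ w,\ x,\ x'.
\]
\end{definition}

The condition holds if the maps $g(\cdot,a)$ are contractions in a common norm. The
basic case is $u=0$. The term $u$ accommodates relays, guards and local
instabilities of bounded size. Throughout we write
\[
\sigma=c/\sqrt{1-\rho^2},\qquad \kappa=\ln(4|\A|)+2\bar u^2 .
\]
Changing one input at a time and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gain}
\|\Phi(x,\alpha,w)-\Phi(x,\alpha,w')\|
\le\sum_{j<k}c\rho^{k-1-j}\|w_j-w_j'\|\le\sigma\|w-w'\| .
\end{equation}

\subsection{Reach-Avoid Probability: Definition}

Fix an initial state $x_0$, a horizon $N_t\ge1$, and Borel sets $A$ (safe) and $K$
(target). For a policy $\mu$, which may be randomized and history dependent, let
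\[
r^\mu_{x_0}(K,A)=\PP^\mu_{x_0}\{\exists j\le N_t:\ x_j\in K
\text{ and } x_i\in A\setminus K\text{ for all } i<j\},
\]
and let $r^*_{x_0}(K,A)$ be the supremum over $\mu$. By dynamic programming
\citep{SL10}, $r^*_{x_0}(K,A)=V_0(x_0)$, where $V_{N_t}=\ind_K$ and
\begin{equation}\label{eq:DP}
Q_k(x,a)=\int V_{k+1}(y)\,T_x(dy\mid x,a),\qquad
V_k(x)=\ind_K(x)+\ind_{A\setminus K}(x)\max_{a\in\A}Q_k(x,a).
\end{equation}

\subsection{Complexity of the Reach-Avoid Computation}

A \emph{query} is either an independent sample from $T_x(\cdot\mid x,a)$ at a chosen
pair $(x,a)$, or a test of whether a chosen point belongs to $A$ and to $K$. The
function $u$ and the constants $c,\rho,\bar u$ are known. We take
$\Delta,\delta\in(0,1/3]$.

\begin{definition}[Sample complexity]
For a given process, initial state and horizon, $\Cx(\Delta,\delta)$ is the least
$q$ such that some randomized algorithm, for all Borel sets $A$ and $K$, makes at
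most $q$ queries and returns $\hat r$ with
$\PP\{|\hat r-r^*_{x_0}(K,A)|>\Delta\}\le\delta$. The algorithm may be tailored to
the process.
\end{definition}

\begin{definition}[Resolution]
The \emph{resolution} $\Gamma$ is the largest number of pairwise disjoint Borel sets
$K_i$ with $r^*_{x_0}(K_i,\X)\ge3/4$ for every $i$.
\end{definition}

Let $\eta_\alpha$ be the law of $\Phi(x_0,\alpha,w)$ for standard Gaussian $w$. We
compare laws in the Kantorovich distance
$d_W(\eta,\eta')=\sup_\varphi(\int\varphi\,d\eta-\int\varphi\,d\eta')$, where
$\varphi$ ranges over the $1$-Lipschitz functions.

\begin{definition}[Net of words]
A \emph{net} of radius $\tau$ and size $N$ consists of sets $\Net_k\subset\A^k$ with
$|\Net_k|\le N$ and maps $\pi:\A^k\to\Net_k$, for $0\le k<N_t$, such that
$d_W(\eta_\alpha,\eta_{\pi(\alpha)})\le\tau$ for every word $\alpha$.
\end{definition}

A net does not depend on $A$ or $K$. Apart from $c$ and $\rho$, it is the only prior
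information about $g$ that the algorithm uses. Nets are constructed in
Section \ref{sec:match}.

\section{Value Iteration over Shared Scenario Trees}\label{sec:alg}

\subsection{Sharing Noise between Trajectories}

The samples from $T_x$ are independent, whereas we need two trajectories that are
driven by almost the same noise. Averaging achieves this. Let $M\ge2$,
$\varepsilon=M^{-1/2}$ and $\gamma=\sqrt{1-\varepsilon^2}$. Given $(x,a)$ and a
vector $\xi$, draw $M$ new samples $y_j$ from $T_x(\cdot\mid x,a)$ and set
\begin{equation}\label{eq:next}
\Next(x,a,\xi)=\frac1M\sum_{j=1}^My_j-u(x,a)+\gamma\xi
=g(x,a)+\varepsilon\zeta+\gamma\xi .
\end{equation}
Here $\zeta$ is standard Gaussian and independent of everything drawn before. The
number $M$ will not depend on $n$. The residual $\varepsilon\zeta$ may thus have a
very large norm, and $g$ is never estimated accurately.

For standard Gaussian $\xi$, the weight
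\[
\Lambda(x,a,\xi)=\exp\big(\langle u(x,a),\xi\rangle/\gamma-\|u(x,a)\|^2/(2\gamma^2)\big)
\]
has mean one and second moment at most $e^{2\bar u^2}$. Weighting by $\Lambda$ moves
the mean of $\gamma\xi$ to $u(x,a)$, so that \eqref{eq:next} has law
$T_x(\cdot\mid x,a)$. If $u=0$, then $\Lambda=1$.

\subsection{Scenario Trees}

Let $\nu=\lceil5e^\kappa\rceil$. A tree has a depth $h\ge1$ and an accuracy level
$\ell\ge0$.

\begin{algo}[Generation of a tree of type $(h,\ell)$ with root state $z$]\label{alg:tree}
An \emph{$a$-edge} from $z$ carries a label $(a,\xi)$, where $\xi$ is a new standard
Gaussian vector, and ends in the state $z'=\Next(z,a,\xi)$.
\begin{enumerate}
\item If $\ell=0$, the tree is empty.
\item If $\ell\ge1$ and $h=1$, create $\nu4^\ell$ $a$-edges for each $a\in\A$. Their
end points are the leaves.
\item If $\ell\ge1$ and $h\ge2$, create $\nu_i=\nu8^{\ell+1-i}$ $a$-edges \emph{of
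level $i$} for each $a\in\A$ and $i=1,\dots,\ell+1$. At the end state of each such
edge attach two independent trees, of types $(h-1,i)$ and $(h-1,i-1)$.
\end{enumerate}
\end{algo}

Suppose that each leaf holds a value $Y\in[0,1]$. To \emph{evaluate the tree at a
state $x$}, place $x$ at the root and propagate it along all edges by
\eqref{eq:next}, using the stored labels and new samples. Each node now has a stored
state and a propagated state. Then work back from the leaves. At a root with
propagated state $x$, let $\hat q(a)$ be the projection onto $[0,1]$ of
\begin{equation}\label{eq:ML}
\frac1{\nu4^\ell}\sum_{a\text{-edges}}\Lambda(x,a,\xi)\,Y\quad(h=1),\qquad
\sum_{i=1}^{\ell+1}\frac1{\nu_i}\sum_{\substack{a\text{-edges}\\ \text{of level }i}}
\Lambda(x,a,\xi)\,(\hat v^{+}-\hat v^{-})\quad(h\ge2).
\end{equation}
Here $\hat v^+$ and $\hat v^-$ are the values of the attached trees of types
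$(h-1,i)$ and $(h-1,i-1)$. The value of a tree is
$\hat v=\ind_K(x)+\ind_{A\setminus K}(x)\max_a\hat q(a)$, and the empty tree has
value $0$.

\subsection{The Backward Iteration}

Given a net of radius $\tau$, set
\begin{equation}\label{eq:par}
\begin{gathered}
p=\lceil\kappa N_t+\ln(2/\delta)\rceil,\qquad
\theta=\frac{\Delta}{121N_t^2},\qquad
\lambda=\frac{\theta}{\tau+3\sigma\sqrt p},\\
m=\Big\lceil\frac{\ln(c/\lambda)}{\ln(1/\rho)}\Big\rceil,\qquad
M=\lceil\lambda^{-2}\rceil,\qquad
\ell=\lceil\log_2(2/\theta)\rceil,
\end{gathered}
\end{equation}
and let $J$ be the least odd integer with $J\ge8p\ln(1/\theta)$. In particular
$c\rho^m\le\lambda$ and $\varepsilon\le\lambda$.

\begin{algo}[Value iteration over shared scenario trees]\label{alg:main}
For $k=N_t-1,\dots,0$, carry out steps 1 and 2 for each $\beta\in\Net_k$.
\begin{enumerate}
\item Draw $z_\beta\sim\eta_\beta$, by simulating the word $\beta$ from $x_0$ and
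subtracting $u$ at each step. Generate $J$ independent trees of type
$(\min\{m,N_t-k\},\ell)$ with root $z_\beta$.
\item If $k+m<N_t$, compute and store the value $Y=\hat V_{k+m}(\beta\omega,z')$ at
every leaf, where $\omega\in\A^m$ is the word that leads to the leaf and $z'$ is its
stored state. If $k+m\ge N_t$, store nothing: a leaf then takes the value
$Y=\ind_K(x')$, where $x'$ is its propagated state.
\end{enumerate}
For $\alpha\in\A^k$ and $x\in\X$, a call to $\hat Q_k(\alpha,x,\cdot)$ evaluates the
$J$ trees of $\pi(\alpha)$ at $x$ and returns, for each $a$, the median of the $J$
numbers $\hat q(a)$. Put
$\hat V_k(\alpha,x)=\ind_K(x)+\ind_{A\setminus K}(x)\max_a\hat Q_k(\alpha,x,a)$.
The output is $\hat r=\hat V_0(\emptyset,x_0)$.
\end{algo}

The stored leaf values do not depend on $x$. A call to $\hat Q_k$ therefore triggers
no call to $\hat Q_{k+m}$, and the costs of the iterations add up rather than
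multiply.

\begin{remark}[Synthesized policy]
At time $k$, in state $x_k$ and after the actions $\alpha_k=(a_0,\dots,a_{k-1})$,
the policy $\hat\mu$ calls $\hat Q_k(\alpha_k,x_k,\cdot)$ and applies the first
maximizing action.
\end{remark}

\section{A-Priori Probabilistic Error Bounds}\label{sec:bounds}

We first bound the error of one iteration and then propagate it over the horizon.
The norm $\|\cdot\|_p$ is the $L^p$ norm with respect to all the randomness
involved.

\subsection{Error Bounds on a Single Iteration}

A tree of depth $h$ estimates the value of an $h$-step problem for the \emph{twin
process}
\begin{equation}\label{eq:twin}
x_{j+1}=g(x_j,a_j)+\varepsilon\zeta_j+\gamma\xi_j,\qquad
z_{j+1}=g(z_j,a_j)+\varepsilon\zeta'_j+\gamma\xi_j .
\end{equation}
Given the past, $\zeta_j,\zeta'_j,\xi_j$ are independent Gaussian vectors with
identity covariance and means $0$, $0$ and $u(x_j,a_j)/\gamma$. The first component
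thus follows \eqref{eq:model}. For a terminal function $G(\omega,x,z)\in[0,1]$, set
$v_0=G$ and
\begin{equation}\label{eq:look}
\begin{aligned}
q_j(\omega,x,z,a)&=\E\big[v_{j-1}(\omega a,x',z')\big],\\
v_j(\omega,x,z)&=\ind_K(x)+\ind_{A\setminus K}(x)\max_aq_j(\omega,x,z,a),
\end{aligned}
\end{equation}
where $(x',z')$ is the successor of $(x,z)$ under $a$ in \eqref{eq:twin}. Write
$\LL G(x,z,a)=q_h(\emptyset,x,z,a)$. If $G=V_{k+h}(x)$, then $\LL G=Q_k(x,a)$.

\begin{lemma}[Accuracy of a tree]\label{lem:tree}
Suppose that the leaf values are drawn independently, from laws on $[0,1]$ that
depend only on the word, the propagated state and the stored state of the leaf, and
let $G$ be their mean. Generate a tree of type $(h,\ell)$, $\ell\ge1$, at a fixed
$z$, and evaluate it at a fixed $x$. Then
\[
\big\|\max_a|\hat q(a)-\LL G(x,z,a)|\big\|_2\le2^{-\ell}.
\]
The tree has at most $(40|\A|\nu)^h16^\ell$ edges.
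\end{lemma}

The next lemma passes from an arbitrary feedback policy to fixed words and centered
noise. We write $\E^0$ for expectation under standard Gaussian noise.

\begin{lemma}[Change of distribution]\label{lem:change}
Let $\xi=(\xi_0,\dots,\xi_{h-1})$, where each $\xi_j$, given its predecessors, is
Gaussian with identity covariance and a mean of norm at most $\sqrt2\,\bar u$. Let
$\Omega$ be any random word in $\A^h$. Then, for measurable $F_\omega\ge0$ and
$p\ge2$,
\[
\big(\E F_\Omega(\xi)\big)^p\le e^{2h\bar u^2}\sum_{\omega\in\A^h}\E^0\big[F_\omega(\xi)^p\big].
\]
\end{lemma}

The central estimate says that the value $m$ steps ahead may be read off the stored
trajectory instead of the true one.

\begin{lemma}[Substitution]\label{lem:sub}
Let $k+m<N_t$ and $\alpha,\beta\in\A^k$ with $d_W(\eta_\alpha,\eta_\beta)\le\tau$.
Let $X\sim\eta_\alpha$ and $Z\sim\eta_\beta$ be independent, and put
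$G^*(\omega,x,z)=V_{k+m}(z)$. With depth $m$ and the parameters \eqref{eq:par},
\[
\big\|\max_a|\LL G^*(X,Z,a)-Q_k(X,a)|\big\|_p\le e^{\kappa m/p}\,\theta .
\]
\end{lemma}

After $m$ steps the two trajectories can still be a distance of order
$\lambda\sqrt n$ apart. The lemma holds because the smoothed value function varies
by only about $\lambda$ between them.

\subsection{Error Propagation and Global Error Bounds}

For $k<N_t$ define
\[
e_k=\max_{\alpha\in\A^k}\big\|\max_a|\hat Q_k(\alpha,X_\alpha,a)-Q_k(X_\alpha,a)|\big\|_p ,
\]
where $X_\alpha\sim\eta_\alpha$ is independent of the randomness of the algorithm.

\begin{lemma}\label{lem:prop}
If $k+m\ge N_t$, then $e_k\le2\theta$. Otherwise
$e_k\le2\theta+e^{\kappa m/p}(\theta+e_{k+m})$.
\end{lemma}

To state the global bound, let
\[
\Theta=\frac{c\,\kappa\,N_t\ln(2/\delta)}{(1-\rho)\,\Delta}.
\]
The letter $C$ denotes an absolute constant, whose value may change between
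statements.

\begin{theorem}\label{thm:alg}
Consider a stable Markov process and a net of radius $\tau$ and size $N$. For all
Borel sets $A$ and $K$, with probability at least $1-\delta$,
Algorithm \ref{alg:main} produces an estimate and a policy with
\[
|\hat r-r^*_{x_0}(K,A)|\le\Delta,\qquad
r^{\hat\mu}_{x_0}(K,A)\ge r^*_{x_0}(K,A)-\Delta .
\]
It makes at most $N\,((1+\tau)\Theta)^{C\kappa/(1-\rho)}$ queries and evaluations of
$u$ and $\pi$, and $O(n)$ times as many operations on real numbers. One decision of
$\hat\mu$ obeys the same bounds without the factor $N$.
\end{theorem}

\subsubsection{Discussion on the Global Error Bounds}

Lemma \ref{lem:prop} has the form of the propagation bound of \citet{HBA14}, with
$e^\kappa$ in the role of $B$. Choosing $p\ge\kappa N_t$ makes the accumulated
factor a constant. This choice is not useful in their bound, where the number of
regression samples is exponential in $p$. Here the cost is polynomial in $p$.

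Inputs that act through $u$ affect only the weights $\Lambda$, so they need not be
discrete.

\begin{proposition}[Continuous inputs]\label{prop:cont}
Suppose that the controller also selects $v\in[-1,1]^d$, which enters through
$u=u_0(x,a)+U(x,a)v$, with $\|u\|\le\bar u$ for all such $v$. After an adjustment of
the parameters, Theorem \ref{thm:alg} holds with $\kappa+d$ in place of $\kappa$.
\end{proposition}

\section{Matching Bounds on the Sample Complexity}\label{sec:match}

\subsection{The Complexity of an Individual Process}

Put $\tau_0=4\sigma\sqrt{\kappa N_t}$. As in channel coding, well separated words can
be decoded from the state, and the decoding regions are disjoint targets.

\begin{lemma}\label{lem:pack}
Let $k\le N_t$. A set of words in $\A^k$ whose laws $\eta_\alpha$ have pairwise
distances $d_W$ greater than $\tau_0$ has at most $\Gamma$ elements.
\end{lemma}

This leads to the main result.

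\begin{theorem}\label{thm:instance}
For every stable Markov process, every initial state and every horizon,
\[
\frac\Gamma3\;\le\;\Cx(\Delta,\delta)\;\le\;\Gamma\cdot\Theta^{C\kappa/(1-\rho)} .
\]
The upper bound is attained by Algorithm \ref{alg:main} with a suitable net, and so
includes the synthesis of a $\Delta$-optimal policy. If $g(x,a)=\mathbf Ax+b_a$ is
known, such a net can be computed with $O(N_t|\A|\Gamma^2n^2)$ operations.
\end{theorem}

For nonlinear $g$ the theorem concerns queries. The net exists and serves all
specifications, but we do not claim that it can be found efficiently.

\begin{remark}[Relation to sampling distributions]\label{rem:cover}
Suppose that $\PP^\mu_{x_0}\{x_k\in\cdot\}\le C_k\,\eta^{(k)}$ for all policies $\mu$,
where the $\eta^{(k)}$ are probability measures. For the sets that define $\Gamma$,
\[
\tfrac34\,\Gamma\le\sum_i\sum_{k=0}^{N_t}C_k\,\eta^{(k)}(K_i)\le\sum_{k=0}^{N_t}C_k .
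\]
The sample complexity is therefore at most linear in the constant of the best
sampling distribution. The scaling factors of \citet{HBA14}, computed over all of
$\X$, give the particular choice $C_0=1$ and $C_k=B_0B^{k-1}$ for $k\ge1$.
\end{remark}

\subsection{Unknown Dynamics}

A net can also be written down without knowing $g$. Let
\[
D=\frac{\ln|\A|}{\ln(1/\rho)},
\]
which is the similarity dimension of $|\A|$ contractions with ratio $\rho$.

\begin{theorem}\label{thm:unknown}
Let the process be stable, with $g$ unknown.
\begin{enumerate}
\item[(a)] Suppose that a number $R\ge1$ is known with
$d_W(\eta_\alpha,\eta_\beta)\le R$ for all words of equal length. Then the
guarantees of Theorem \ref{thm:alg} are achieved, with an explicit net, using
$R^D\,\Theta^{C\kappa/(1-\rho)}$ queries.
\item[(b)] If $\|g(x,a)-g(x,a')\|\le S$ for all $x,a,a'$, where $S\ge1$ is known,
then $S^D\,\Theta^{C\kappa/(1-\rho)}$ queries suffice.
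\item[(c)] The exponent $D$ is exact. For each $|\A|$ and $\rho$ there are affine
systems as in (b), with $c=1$, $u=0$, $S\to\infty$ and $N_t=O(\ln S)$, for which
$\Cx(\frac13,\frac13)=S^{D+o(1)}$.
\end{enumerate}
\end{theorem}

Part (a) depends on laws and not on trajectories. For example, let $x_0=0$ and
$g(x,a)=\rho O_ax$, with unknown orthogonal matrices $O_a$. Different words can lead
to states a distance of order $\sqrt n$ apart. Nevertheless, the laws $\eta_\alpha$
of words of equal length coincide, so $R=1$ is admissible.

\subsection{The Role of Stability}

One might hope that a small resolution suffices for any process. It does not, even
for linear dynamics.

\begin{theorem}\label{thm:hard}
For each integer $d\ge2$ let $N_t=4d\lceil\log_2(16d)\rceil$. There is an affine
system with two actions, $u=0$ and $n\le4N_t$, which is stable with $\rho=1-1/N_t$
and $c=O(N_t^3)$, and which has the following properties. The condition of
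Remark \ref{rem:cover} holds with $C_k\le(32d)^8$, so that $\Gamma$ is polynomial in
$N_t$. However, $\Cx(\frac13,\frac13)\ge2^d$.
\end{theorem}

Write $H=1/(1-\rho)$. For these systems $\Cx/\Gamma\ge\exp(\Omega(H/\ln H))$, while
Theorem \ref{thm:instance} gives $\Cx/\Gamma\le\exp(O(H\ln H))$. The dependence on
the stability margin is thus correct up to logarithmic factors in the exponent.

\section{Case Study}

Consider the heating benchmark of \citet{FI04}, in the form used by \citet{HBA14},
but with an arbitrary number $n$ of rooms. Room $i$ loses heat to the environment at
rate $b_i\ge0.025$ and exchanges heat with room $j$ at rate $a_{ij}=a_{ji}\ge0$,
where $b_i+\sum_{j\ne i}a_{ij}\le1$. Two rooms have ON/OFF heaters with gains $0.65$
and $0.6$. The noise has standard deviation $0.5$ in each room.

The system matrix is symmetric and nonnegative, with row sums at most $0.975$. The
process is therefore stable with $c=1$, $\rho=0.975$ and $u=0$. Moreover $|\A|=4$
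and $S=\sqrt{0.65^2+0.6^2}/0.5<1.8$. None of these constants depends on $n$ or on
the layout of the building. By Theorem \ref{thm:unknown}, a single polynomial in
$N_t$, $1/\Delta$ and $\ln(1/\delta)$ bounds the sample size for every such
building. This holds for arbitrary joint constraints on the temperatures, and the
exchange rates need not be known.

The degree of this polynomial is large, since $\kappa/(1-\rho)$ is about $111$. The
result settles the growth of the complexity for this benchmark, but it does not
provide a practical solver for it.

\section{Conclusions and Future Work}

For stable processes with Gaussian noise, the sample complexity of the reach-avoid
problem equals the number of disjoint reachable targets, up to a factor that is
polynomial in the horizon and the inverse accuracy and independent of the dimension.

Three questions remain open. The degree of the polynomial grows with $\ln|\A|$, so
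the bound is not useful when each of many subsystems has its own actuator. We do not
know for which nonlinear models a net of size close to $\Gamma$ can be computed
efficiently. Finally, the averaging step \eqref{eq:next} relies on Gaussian noise,
and other noise laws call for a different way to share randomness.

\appendix

\section{Proof of Lemma \ref{lem:tree}: Accuracy of a Tree}\label{app:tree}

Along an edge, the propagated and stored states make a step of \eqref{eq:twin} with
$\xi$ standard Gaussian. Weighting by $\Lambda$ gives $\xi$ the mean prescribed
there. Hence $q_h(\omega,x,z,a)=\E^0[\Lambda\,v_{h-1}(\omega a,x',z')]$.

We show $\|\max_a|\hat q(a)-q_h(\omega,x,z,a)|\|_2\le2^{-\ell}$ by induction on $h$,
for all $\ell\ge1$ and all $(\omega,x,z)$. This implies
$\|\hat v-v_h\|_2\le2^{-\ell}$, which also holds trivially for $\ell=0$. Projection
onto $[0,1]$ does not increase the error, so it is enough to study the sums in
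\eqref{eq:ML}.

For $h=1$ each sum is unbiased, with variance at most $e^{2\bar u^2}/(\nu4^\ell)$.
Since $\nu\ge20|\A|e^{2\bar u^2}$, adding the variances over $a$ proves the claim.

Let $h\ge2$. Given the word and the two states at its root, the law of the value of
a subtree depends only on its type. The expectations of the levels therefore
telescope to $\E^0[\Lambda\hat v]$, with $\hat v$ of type $(h-1,\ell+1)$. By the
induction hypothesis and $\E^0\Lambda=1$, the bias is at most $2^{-\ell-1}$ for every
$a$.

Conditionally on the noise of an edge of level $i$, the induction hypothesis also
gives $\|\hat v^+-\hat v^-\|_2\le3\cdot2^{-i}$. Different edges are independent, so
the variance of the sum is at most
\begin{equation}\label{eq:var}
\sum_{i=1}^{\ell+1}\frac{9\cdot4^{-i}\,\E^0\Lambda^2}{\nu\,8^{\ell+1-i}}
\le\frac{18\,e^{2\bar u^2}}{\nu}\,4^{-\ell-1}\le\frac{4^{-\ell-1}}{|\A|}.
\end{equation}
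The largest absolute value of the centered sums thus has $L^2$ norm at most
$2^{-\ell-1}$. Adding the bias completes the induction.

Let $E_{h,\ell}$ be the number of edges and $b=40|\A|\nu$. We have $E_{h,0}=0$ and
$E_{1,\ell}\le b\,16^\ell$. Inductively,
\[
E_{h,\ell}=|\A|\sum_{i=1}^{\ell+1}\nu_i(1+E_{h-1,i}+E_{h-1,i-1})
\le\tfrac98|\A|\nu\,b^{h-1}\sum_{i=1}^{\ell+1}8^{\ell+1-i}16^i
\le36|\A|\nu\,b^{h-1}16^\ell ,
\]
which is at most $b^h16^\ell$. \qed

\section{Proof of Lemma \ref{lem:change}}

Let $s_j$ be the conditional mean of $\xi_j$. The density of $\xi$ with respect to
the standard Gaussian law is $W=\prod_j\exp(\langle s_j,\xi_j\rangle-\|s_j\|^2/2)$.
Successive conditioning gives $\E^0W^2\le e^{2h\bar u^2}$. Put
$F=\max_\omega F_\omega$. By the Jensen and Cauchy--Schwarz inequalities,
\[
(\E F_\Omega)^p\le(\E F^{p/2})^2=(\E^0[WF^{p/2}])^2
\le\E^0W^2\cdot\E^0F^p\le e^{2h\bar u^2}\sum_\omega\E^0F_\omega^p .\qquad\qed
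\]

\section{Proof of Lemma \ref{lem:sub}: Substitution}

We use the following form of Gaussian concentration.

\begin{proposition}[{\citealp[Theorem 5.6]{BLM13}}]\label{prop:gauss}
If $F$ is an $L$-Lipschitz function of a standard Gaussian vector of any dimension,
then $\PP\{F-\E F\ge s\}\le e^{-s^2/(2L^2)}$ for all $s>0$.
\end{proposition}

Integrating the two tails gives $\|F-\E F\|_p\le L\sqrt{2p}$ for $p\ge2$.

By backward induction in \eqref{eq:look}, $\LL G(x,z,a)$ is the supremum, over all
deterministic non-anticipating policies of the twin process that start at $(x,z)$
with action $a$, of
\begin{equation}\label{eq:rep}
\PP\{\exists j\in[1,m-1]:\,x_j\in K,\ x_1,\dots,x_{j-1}\in A\setminus K\}
+\E\big[\ind_E\,G(\Omega,x_m,z_m)\big].
\end{equation}
Here $E=\{x_1,\dots,x_{m-1}\in A\setminus K\}$, and $\Omega$ is the applied word.
Write $V=V_{k+m}$. The first term does not depend on $G$, so
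\begin{equation}\label{eq:diff}
\max_a|\LL G^*(x,z,a)-Q_k(x,a)|
\le\sup_{\text{policies}}\big|\E[\ind_E\,(V(z_m)-V(x_m))]\big| .
\end{equation}

\emph{Smoothing.} Let $\tilde V(y)=\E V(y+n_0/\sqrt2)$, with $n_0$ standard
Gaussian. Two Gaussian laws with covariance $I/2$ and means $y,y'$ are within
$\|y-y'\|/\sqrt\pi$ in total variation. Since $0\le V\le1$, the function $\tilde V$
is $1$-Lipschitz.

Condition on the first $m-1$ steps. These determine $E$ and the last action $a$. The
states $x_m$ and $z_m$ are then Gaussian with identity covariance, and their means
are $g(x_{m-1},a)+u(x_{m-1},a)$ and $g(z_{m-1},a)+u(x_{m-1},a)$. Redefine
$\xi_{m-1}$ to be conditionally Gaussian with identity covariance and mean
$\sqrt2\,u(x_{m-1},a)$. Set
\[
\psi_\omega(x,\zeta,\xi)=\tilde V\Big(\Phi\big(x,\omega,
(\varepsilon\zeta_0+\gamma\xi_0,\dots,\varepsilon\zeta_{m-2}+\gamma\xi_{m-2},
\xi_{m-1}/\sqrt2)\big)\Big).
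\]
The conditional expectations of $V(x_m)$ and $V(z_m)$ equal those of
$\psi_\Omega(x,\zeta,\xi)$ and $\psi_\Omega(z,\zeta',\xi)$. Hence the right side of
\eqref{eq:diff} is at most the supremum over policies of $\E|F_\Omega|$, where
\[
F_\omega=\psi_\omega(x,\zeta,\xi)-\psi_\omega(z,\zeta',\xi).
\]
Since $\gamma^2\ge1/2$, Lemma \ref{lem:change} applies to the stacked vectors
$(\xi_j,\zeta_j,\zeta'_j)$, and its bound does not depend on the policy.
Substituting $(x,z)=(X,Z)$ and averaging, we obtain
\begin{equation}\label{eq:sumF}
\E\max_a|\LL G^*(X,Z,a)-Q_k(X,a)|^p
\le e^{2m\bar u^2}\sum_{\omega\in\A^m}\E^0|F_\omega|^p .
\end{equation}

\emph{Concentration.} Write $X=\Phi(x_0,\alpha,w)$ and $Z=\Phi(x_0,\beta,w')$. On the
right of \eqref{eq:sumF}, the vectors $w,w',\zeta,\zeta',\xi$ are independent and
standard Gaussian. Fix $\omega$ and $\xi$.

By Definition \ref{def:stable}, $\psi_\omega$ is Lipschitz in $x$ with constant
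$c\rho^m\le\lambda$. By \eqref{eq:gain}, it is Lipschitz in $\zeta$ with constant
$\varepsilon\sigma\le\lambda\sigma$, and $X$ and $Z$ are $\sigma$-Lipschitz in $w$
and $w'$. So $F_\omega$ is $\lambda\sigma$-Lipschitz in each of $w,w',\zeta,\zeta'$,
and $2\lambda\sigma$-Lipschitz in the four jointly.

The mean of $F_\omega$ is the difference of the integrals of the $\lambda$-Lipschitz
function $x\mapsto\E_\zeta\psi_\omega(x,\zeta,\xi)$ under $\eta_\alpha$ and
$\eta_\beta$. Its absolute value is therefore at most $\lambda\tau$. Consequently
\[
\|F_\omega\|_p\le\lambda\tau+2\lambda\sigma\sqrt{2p}\le\lambda(\tau+3\sigma\sqrt p)=\theta .
\]
This holds for every $\xi$. Insert it in \eqref{eq:sumF} and use
$|\A|e^{2\bar u^2}\le e^\kappa$. \qed

\section{Proof of Lemma \ref{lem:prop}}

Suppose first that $k+m<N_t$. Fix $\alpha\in\A^k$, and let $\beta=\pi(\alpha)$,
$X=X_\alpha$ and $Z=z_\beta$. Let $\F'$ be generated by all trees and leaf values of
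the times after $k$. Then $X$, $Z$ and $\F'$ are independent. Define
\[
G(\omega,x,z)=\E[\hat V_{k+m}(\beta\omega,z)\mid\F'],
\]
where the expectation is over the new samples used in one call. We split the error
as
\[
\hat Q_k-Q_k=(\hat Q_k-\LL G)+(\LL G-\LL G^*)+(\LL G^*-Q_k).
\]

\emph{First term.} Condition on $X$, $Z$ and $\F'$. Each leaf value comes from a
separate call, so Lemma \ref{lem:tree} applies, and the $J$ trees are independent. By
Markov's inequality, each tree satisfies $\max_a|\hat q(a)-\LL G|\le2^{1-\ell}\le\theta$
with probability at least $3/4$. By Hoeffding's inequality, more than half of them do
so, except with probability $e^{-J/8}\le\theta^p$. In that case all medians are
within $\theta$ of $\LL G$. The error never exceeds $1$, so its $L^p$ norm is at most
$2\theta$.

\emph{Second term.} By \eqref{eq:rep}, this term is bounded by the supremum over
policies of $\E|G-G^*|(\Omega,x_m,z_m)$. Neither function depends on $x_m$, and
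$z_m=\Phi(Z,\Omega,\varepsilon\zeta'+\gamma\xi)$. Apply Lemma \ref{lem:change}
conditionally on $X,Z,\F'$, and then average. For a fixed word $\omega$ and standard
Gaussian noise, the point $\Phi(Z,\omega,\varepsilon\zeta'+\gamma\xi)$ has law
$\eta_{\beta\omega}$ and is independent of $\F'$. Moreover
$|\hat V_{k+m}-V_{k+m}|\le\max_a|\hat Q_{k+m}-Q_{k+m}|$. By Jensen's inequality each
word therefore contributes at most $e_{k+m}^p$. The $p$-th moment of the second term
is thus at most $e^{2m\bar u^2}|\A|^me_{k+m}^p\le e^{\kappa m}e_{k+m}^p$.

\emph{Third term.} Lemma \ref{lem:sub} bounds its norm by $e^{\kappa m/p}\theta$.

Minkowski's inequality gives the claim. If $k+m\ge N_t$, the terminal function is
$\ind_K(x)=V_{N_t}(x)$. Then $\LL G=Q_k$, and only the first term is present. \qed

\section{Proof of Theorem \ref{thm:alg}}

\emph{Value.} Backward induction in Lemma \ref{lem:prop} gives
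\[
e_k\le3\theta(N_t-k)\,e^{\kappa(N_t-k)/p}\le3e\,\theta N_t ,
\]
because $p\ge\kappa N_t$. Since $\eta_\emptyset$ is the point mass at $x_0$, it
follows that $\|\hat r-r^*_{x_0}\|_p\le3e\,\theta N_t$.

\emph{Policy.} Let $\F$ be generated by all stored trees and leaf values, and run
$\hat\mu$ for $N_t$ steps. Put
$D_k=\max_a|\hat Q_k(\alpha_k,x_k,a)-Q_k(x_k,a)|$. Telescoping \eqref{eq:DP} gives
\[
r^*_{x_0}-r^{\hat\mu}_{x_0}
=\sum_{k<N_t}\E\Big[\prod_{j\le k}\ind_{A\setminus K}(x_j)
\big(\max_aQ_k(x_k,a)-Q_k(x_k,a_k)\big)\,\Big|\,\F\Big]
\le2\sum_{k<N_t}\E[D_k\mid\F].
\]
We have $x_k=\Phi(x_0,\alpha_k,\xi)$, with $\xi_j=u(x_j,a_j)+n_j$. The variables
$\zeta$ in the calls made by $\hat\mu$ can be regarded as drawn in advance,
independently of $\F$ and of the $n_j$. Conditionally on them and on $\F$, the
policy is deterministic and Lemma \ref{lem:change} applies. For a fixed word $\alpha$
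and standard Gaussian $\xi$, the state has law $\eta_\alpha$. Averaging and using
Jensen's inequality yields $\|\E[D_k\mid\F]\|_p\le e^{\kappa k/p}e_k\le3e^2\theta N_t$.
Hence
\[
\|r^*_{x_0}-r^{\hat\mu}_{x_0}\|_p\le6e^2\theta N_t^2\le\Delta/e ,
\]
as $6e^3<121$. By Markov's inequality, each of the two errors exceeds $\Delta$ with
probability at most $e^{-p}\le\delta/2$.

\emph{Cost.} The $J$ trees of one word have at most $P=J(40|\A|\nu)^m16^\ell$ edges.
Generating them takes at most $N_t+MP$ queries. A call to $\hat Q_k$ takes $O(MP)$
queries, and each leaf requires at most one call. The total is
$O(NN_t(N_t+MP^2))$.

Put $\Theta'=(1+\tau)\Theta\ge2$. By \eqref{eq:par}, each of
$p,\,1/\theta,\,c/\lambda,\,M,\,J$ and $16^\ell$ is at most $\Theta'^{\,C}$. Further,
$m\le C\ln\Theta'/(1-\rho)$ and $\ln(40|\A|\nu)\le C\kappa$. This proves the stated
counts. \qed

\section{Proof of Proposition \ref{prop:cont}}

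We may assume $\bar u>0$. The hypothesis gives $\|u_0\|\le\bar u$ and
$\|Uv\|\le\bar u\|v\|_\infty$. Restrict $v$ to a grid of mesh at most
$\Delta/(N_t\bar u)$. Rounding $v$ to this grid changes a transition law by at most
$\Delta/N_t$ in total variation. By \eqref{eq:DP} it changes the optimal value by at
most $\Delta$. The grid has at most $\Theta^{Cd}$ points.

Words continue to record only the actions $a$. By \eqref{eq:next}, the states in a
tree do not depend on $v$. For each $a$, the same edges and subtree values thus serve
all grid points, and only the weights $\Lambda_v$ in \eqref{eq:ML} change. The grid
multiplies the arithmetic cost per edge by its size. Lemmas \ref{lem:change},
\ref{lem:sub} and \ref{lem:prop} use only the bound $\|u\|\le\bar u$. It remains to
control the maximum over $v$ in Lemma \ref{lem:tree}.

The bias bound is uniform in $v$. Let $S_a(v)$ be the centered sum in \eqref{eq:ML}.
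If $\|u\|^2$ in $\Lambda_v$ is read as $\sum_iu_i^2$, then $S_a$ is an entire function
of $v\in\mathbb C^d$. Cauchy's formula on the torus $|v_1|=\dots=|v_d|=2$ bounds
$\sup_{[-1,1]^d}|S_a|^2$ by $4^d$ times the average of $|S_a|^2$ over that torus. On
the torus $\|\operatorname{Re}u\|\le3\bar u$ and $\|\operatorname{Im}u\|\le2\bar u$, so
\[
\E^0|\Lambda_v|^2
=\exp\big((\|\operatorname{Re}u\|^2+\|\operatorname{Im}u\|^2)/\gamma^2\big)
\le e^{26\bar u^2}.
\]
The variance bounds of Appendix \ref{app:tree}, including \eqref{eq:var}, therefore
hold for $\E\sup_v|S_a(v)|^2$ once $\nu=\lceil20\cdot4^d|\A|e^{26\bar u^2}\rceil$.
Now $\ln\nu\le C(\kappa+d)$, and replacing $\Delta$ by $\Delta/2$ finishes the
proof. \qed

\section{Proofs of Lemma \ref{lem:pack} and Theorem \ref{thm:instance}}

\begin{proof}[Proof of Lemma \ref{lem:pack}]
For each pair of distinct words in the set, the definition of $d_W$ and the addition
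of a constant give a $1$-Lipschitz function
$\varphi_{\alpha\beta}=-\varphi_{\beta\alpha}$ with
\[
\int\varphi_{\alpha\beta}\,d\eta_\alpha>\tau_0/2,\qquad
\int\varphi_{\beta\alpha}\,d\eta_\beta>\tau_0/2 .
\]
The sets $K_\alpha=\{x:\varphi_{\alpha\beta}(x)>0\text{ for all }\beta\ne\alpha\}$
are open and pairwise disjoint.

Apply the word $\alpha$ in open loop, and let
$y=\Phi(x_0,\alpha,(n_0,\dots,n_{k-1}))$. By \eqref{eq:gain},
$\|x_k-y\|\le\sigma\bar u\sqrt{N_t}$, and $\varphi_{\alpha\beta}(y)$ is a
$\sigma$-Lipschitz function of the noise with mean above $\tau_0/2$. The
Cauchy--Schwarz inequality gives
$\bar u+\sqrt{2\ln(4|\A|)}\le\sqrt{5\kappa/2}\le2\sqrt\kappa$. Hence
\[
\tau_0/2-\sigma\bar u\sqrt{N_t}\ge\sigma\sqrt{2N_t\ln(4|\A|)} .
\]
By Proposition \ref{prop:gauss},
$\PP\{\varphi_{\alpha\beta}(x_k)\le0\}\le(4|\A|)^{-N_t}$. A union bound over at most
$|\A|^{N_t}$ words $\beta$ shows that $\PP\{x_k\in K_\alpha\}\ge3/4$. So
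$r^*_{x_0}(K_\alpha,\X)\ge3/4$ for every $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:instance}]
\emph{Upper bound.} Let $\Net_k$ be a maximal subset of $\A^k$ whose laws have
pairwise distances greater than $\tau_0$. By maximality, every word is within
$\tau_0$ of an element of $\Net_k$. By Lemma \ref{lem:pack}, $|\Net_k|\le\Gamma$.
Apply Theorem \ref{thm:alg}, noting that $\tau_0\le4\Theta$.

\emph{Affine systems.} For words of equal length, the laws $\eta_\alpha$ are
translates of one Gaussian law by $\bar x_\alpha=\Phi(x_0,\alpha,0)$. Thus
$d_W(\eta_\alpha,\eta_\beta)=\|\bar x_\alpha-\bar x_\beta\|$. Put
$\Net_0=\{\emptyset\}$. Choose $\Net_{k+1}$ greedily as a maximal subset of
$\{\beta a:\beta\in\Net_k,\ a\in\A\}$ with pairwise distances greater than $\tau_0$.
For each $\beta a$, record an element of $\Net_{k+1}$ within $\tau_0$ of it, and let
$\pi(\alpha a)$ be the element recorded for $\pi(\alpha)a$.

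Lemma \ref{lem:pack} again gives $|\Net_k|\le\Gamma$, and the operation count follows.
The vector $\bar x_{\alpha a}-\bar x_{\pi(\alpha a)}$ differs from
$\mathbf A(\bar x_\alpha-\bar x_{\pi(\alpha)})$ by a vector of norm at most $\tau_0$.
Since $\|\mathbf A^j\|\le c\rho^j$, the radius of the net is at most
$c\tau_0/(1-\rho)\le4\Theta^2$.

\emph{Lower bound.} This is the usual hidden-target argument. Let
$K_1,\dots,K_\Gamma$ be as in the definition of $\Gamma$, and let $A=\X$. Run an
admissible algorithm on $K=\emptyset$ and on $K=K_i$ with the same randomness. With
probability at least $1/3$ both outputs are accurate. The first is then at most
$1/3$ and the second at least $5/12$, so the two runs differ. This can happen only if
the run on $K=\emptyset$ tests a point of $K_i$. The sets $K_i$ are disjoint, so that
run makes at least $\Gamma/3$ tests in expectation.
\end{proof}

\section{Proof of Theorem \ref{thm:unknown}}

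(a) Let $s=\lceil\ln R/\ln(1/\rho)\rceil$, and let $\pi$ replace all but the last $s$
letters of a word by a fixed letter. For $\omega\in\A^s$ and $1$-Lipschitz $\varphi$,
the function $x\mapsto\E\varphi(\Phi(x,\omega,w))$ is $c\rho^s$-Lipschitz. Therefore
$d_W(\eta_{\alpha\omega},\eta_{\beta\omega})\le c\rho^sR\le c$ for words
$\alpha,\beta$ of equal length. We obtain a net of radius $c$ and size
$|\A|^s\le|\A|R^D$, and Theorem \ref{thm:alg} applies.

(b) The trajectory for the word $\alpha$ and the inputs $w$ is also a trajectory for
the word $\beta$, with each input changed by at most $S$. By \eqref{eq:gain} we can
take $R=cS/(1-\rho)$. Since $D\le\kappa/(1-\rho)$, we have
$R^D\le S^D\Theta^{\kappa/(1-\rho)}$.

(c) Let $x=(x^1,\dots,x^s)$, with blocks in $\R^{|\A|}$, and let $\mathbf e_a$ be the
unit vectors of $\R^{|\A|}$. Take $x_0=0$, $N_t=s$, $S=\tau_0\rho^{-s}$ and
\[
g(x,a)=\big(S\,\mathbf e_a/\sqrt2,\ \rho x^1,\dots,\rho x^{s-1}\big).
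\]
This system is stable with $c=1$ and satisfies the hypothesis of (b). For distinct
words of length $s$, the means of the laws $\eta_\alpha$ are at least
$\rho^{s-1}S>\tau_0$ apart. The same then holds for $d_W$, and Lemma \ref{lem:pack}
gives $\Gamma\ge|\A|^s=(S/\tau_0)^D$. As $s\to\infty$, we have $s=O(\ln S)$,
$\tau_0=O(\sqrt{\ln S})$ and $\Theta=O(\ln S)$. The claim follows from
Theorem \ref{thm:instance} and part (b). \qed

\section{Proof of Theorem \ref{thm:hard}}

The controller plays the prover in the sum-check protocol of \citet{LFKN92}, and the
noise supplies the challenges. The final step is the argument of \citet{JKRS09} for
polynomial summation; see also \citet{AW09}. Let $l=\lceil\log_2(16d)\rceil$,
$H=N_t=4dl$ and $L=10^4H^3$. Let $\mathbb F$ be the field with $2^l$ elements.

\emph{The system.} Take $\A=\{-1,1\}$. The state consists of three shift registers,
$y=(y_1,\dots,y_{8l})$, $t=(t_0,\dots,t_H)$ and $s=(s_0,\dots,s_{H-1})$, so that
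$n\le4H$. The map $g$ sends them to
\[
(La,\,y_1,\dots,y_{8l-1}),\qquad(0,\,t_0,\dots,t_{H-1}),\qquad
(0,\,Ls_0,\,s_1,\dots,s_{H-2}).
\]
Initially $t_0=L$, and all other entries vanish. The system matrix satisfies
$\|\mathbf A^k\|\le L$ and $\mathbf A^{H+1}=0$. As $(1-1/H)^H\ge1/4$, the process is
stable with $\rho=1-1/H$ and $c=4L$.

The state $x_k$ is a function of the noise and of the last $8l$ actions. Under any
policy, its law is therefore dominated by the sum of at most $2^{8l}\le(32d)^8$
open-loop laws. This gives the bound on $C_k$.

Let $w_j$ be the noise added to $s_0$ at step $j$. Let $E$ be the event that all $nH$
noise coordinates are at most $20H$ in absolute value, and that $|w_j|\ge1/(100H)$
for all $j<H$. Chebyshev's inequality and the bound on the Gaussian density give
$\PP(E)\ge0.98$. On $E$, the unamplified noise accumulated in any entry is at most
$20H^2$, whereas $L|w_j|\ge100H^2$. The state $x_k$ then reveals:
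\begin{itemize}
\item the time $k$, as the index of the largest entry of $t$;
\item the last $\min\{k,8l\}$ actions, as the signs of the entries of $y$;
\item the signs of $w_0,\dots,w_{k-1}$, as the signs of the entries of $s$.
\end{itemize}

\emph{The sets.} Divide the horizon into $d$ rounds of $4l$ steps. The first $3l$
actions of round $i$ encode a univariate polynomial $f_i$ over $\mathbb F$ of degree
at most two. The signs of $w_j$ in the last $l$ steps encode an element
$\chi_i\in\mathbb F$, which is uniform given $f_i$ and the preceding history.

Let $P\in\mathbb F[X_1,\dots,X_d]$ have degree at most two in each variable, and put
$\Sigma(P)=\sum_{b\in\{0,1\}^d}P(b)$. Apply the decoding rules above to an arbitrary
state, with ties broken in a fixed way. The state is unsafe if it decodes to time
$4li$, for some $1\le i\le d$, and
\[
f_i(0)+f_i(1)\ne f_{i-1}(\chi_{i-1}),
\]
where the right side is read as $0$ for $i=1$. This defines $A$. The target $K_P$
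consists of the safe states that decode to time $H$ and satisfy
$f_d(\chi_d)=P(\chi_1,\dots,\chi_d)$.

Define
\[
f_i^*(X)=\sum_{b\in\{0,1\}^{d-i}}P(\chi_1,\dots,\chi_{i-1},X,b).
\]
If $\Sigma(P)=0$, the policy that plays $f_i=f_i^*$ succeeds on $E$. Hence
$r^*_{x_0}(K_P,A)\ge0.98$.

Let $\Sigma(P)=1$, and suppose that a policy passes all the tests. Then
$f_1\ne f_1^*$. At the last index $i$ with $f_i\ne f_i^*$, the next test forces
$f_i(\chi_i)=f_i^*(\chi_i)$. Distinct polynomials of degree at most two agree in at
most two points, so this has probability at most $2d/2^l\le1/8$. Hence
$r^*_{x_0}(K_P,A)\le0.145$. An estimate with accuracy $1/3$ thus distinguishes
$\Sigma(P)=0$ from $\Sigma(P)=1$.

\emph{The queries.} Transition samples do not depend on $P$, and a membership test
can be answered from one value of $P$. Consider any set of fewer than $2^d$ points of
$\mathbb F^d$. By counting dimensions, some nonzero multilinear polynomial vanishes
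on this set. It is nonzero at some $b\in\{0,1\}^d$. Multiply it by the multilinear
polynomial that equals $1$ at $b$ and $0$ elsewhere on $\{0,1\}^d$, and rescale. The
result $P_0$ has degree at most two in each variable, vanishes on the given set, and
has $\Sigma(P_0)=1$.

Now fix the randomness of an algorithm that reads fewer than $2^d$ values of $P$. For
each transcript, $P\mapsto P+P_0$ is a bijection from the consistent polynomials with
$\Sigma=0$ to those with $\Sigma=1$. The output therefore has the same law when $P$
is uniform in either class. The algorithm cannot be correct with probability $2/3$
on both classes, and so $\Cx(\frac13,\frac13)\ge2^d$. \qed

\end{document}
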